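# The Inertial Newton Algorithm at the Critical Stepsize: Global Convergence for Realizable Problems with Nondegenerate Mini-Batch Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With stepsizes $o(1/\log k)$, bounded runs of the inertial Newton algorithm INNA approach generalized critical points. We show that with stepsizes $c/\log k$ it becomes a global method. For tame, possibly nonsmooth problems in which the data can be fitted exactly, the loss tends to zero almost surely, with mini-batch sampling as the only source of randomness. This requires a squared or sharp loss, a confining penalty, a rank condition on the sampling noise, weak damping, large $c$ and a small first step. We verify the hypotheses for sigmoid networks of any depth with fixed generic biases, trained on twice as many generic samples as weights. On a nonsmooth example covered by the theorem, no nonincreasing vanishing schedule gives SGD or the heavy ball method the same guarantee. The results are asymptotic and provide no useful rate.

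## 1 Introduction

Castera, Bolte, Févotte and Pauwels [7] proposed an optimizer, first called INDIAN and later INNA, that discretizes the Hessian-damped dynamics of [1]. They proved that its bounded runs accumulate at generalized critical points when $\sum\gamma_k=\infty$ and

$$\gamma_k=o(1/\log k).\tag{1}$$

This guarantee allows poor local minima, and it is of the same kind as the one known for SGD [8]. We show that at the boundary of (1), INNA has a global guarantee that SGD lacks.

Known global results rest on other resources. Analyses of very wide networks require many more parameters than samples [10]. Simulated annealing injects Gaussian noise, with or without inertia [13, 16, 19]. The closest result to ours is due to Wojtowytsch [20]. He observed that noise vanishing with the loss lets global minimizers capture SGD, and proved global convergence for unbounded noise of this type. The large deviation theory of Azizian et al. [3] treats smooth losses with constant steps, and assumes that transitions between wells are possible.

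Mini-batch noise is bounded, so that assumption can fail: SGD may have absorbing regions with no global minimizer [17]. We prove that weakly damped inertia makes the transitions possible, however small the noise is compared with the barriers. We also prove that the iterates eventually stop leaving the global minimizers. For sharp losses this second property comes from the Newton term.

**Setting.** Let $J_1,\dots,J_N:\mathbb R^P\to[0,\infty)$ be locally Lipschitz sample losses, typically $J_n(\theta)=l(f(x_n,\theta),y_n)$. Let $\rho\ge0$ be a $C^\infty$ penalty. All these functions are *tame*, which here means definable in $\mathbb R_{\rm an,exp}$ [9].

Batches $B_k\subset\{1,\dots,N\}$ are drawn independently of the past from a law $\pi$ with support $\mathbb B$. Every index belongs to some batch of $\mathbb B$. With $\partial$ the Clarke subdifferential, set

$$J_B=\rho+\sum_{n\in B}J_n,\quad DJ_B=\nabla\rho+\sum_{n\in B}\partial J_n,\quad J=\sum_B\pi_BJ_B,\quad DJ=\sum_B\pi_BDJ_B .$$

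As in [7], $\theta$ is *$D$-critical* if $0\in DJ(\theta)$. We call it *spurious* if moreover $J(\theta)>0$.

**The algorithm.** Let $\mu=1-\alpha\beta$. We replace the variable $\psi$ of [7] by $v=(1/\beta-\alpha)\theta-\psi/\beta$. Then INNA reads

$$\begin{cases}\theta_{k+1}=\theta_k+\gamma_k(v_k-\beta g_k),\\ v_{k+1}=v_k-\gamma_k(\alpha v_k+\mu g_k),\end{cases}\qquad g_k\in DJ_{B_k}(\theta_k),\quad k\ge k_0.\tag{2}$$

Any adapted selection $g_k$ is allowed. We write $X_k=(\theta_k,v_k)$. For $\beta=0$, (2) is the stochastic heavy ball method.

## 2 Global guarantees for INNA

**A rank condition on the noise.** Let $\Omega_B$ be the set of points near which every $J_n$, $n\in B$, is $C^\infty$. By tameness, the open set $\Omega=\bigcap_B\Omega_B$ has full measure. For smooth functions put $F\star F'=\langle\nabla F,\nabla F'\rangle$. Its gradient is the symmetric product used in the control of mechanical systems [15].

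Let $\mathcal A_\theta$ be the smallest vector space of germs at $\theta$ that is stable under $\star$ and contains $J_B-J_{B'}$ whenever $\theta\in\Omega_B\cap\Omega_{B'}$. We call $\theta$ *excited* if

$$\{\nabla F(\theta):F\in\mathcal A_\theta\}=\mathbb R^P .$$

Excited points form an open set $G$. A point of $\Omega$ where the mini-batch gradient has an invertible covariance is excited. The products allow singular covariances, which do occur in networks.

**Assumption 1 (Exact fit).** *The set $Z=\{J=0\}$ is nonempty and one of the following holds.*

- **(Q)** *Near $Z$, $|g|^2\le CJ(\theta)$ for all $n$ and $g\in\partial J_n(\theta)$.*
- **(S)** *$Z$ is finite. Near each $y\in Z$, every $J_n$ is weakly convex and $J(\theta)\ge C^{-1}|\theta-y|$.*

Condition (Q) holds for the squared loss with any locally Lipschitz network. Condition (S) is the usual sharpness condition for the absolute loss.

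**Assumption 2 (Confinement).** *As $|\theta|\to\infty$, $\langle g,\theta\rangle/|\theta|^2\to+\infty$ uniformly over $B\in\mathbb B$ and $g\in DJ_B(\theta)$.*

If the subgradients grow polynomially, this is ensured by taking $m$ large in

$$\rho(\theta)=|\theta|^{m}e^{-1/(|\theta|^2-R^2)}\ \text{ for }|\theta|>R,\qquad \rho(\theta)=0\ \text{ otherwise}.\tag{3}$$

The penalty has no effect on the ball of radius $R$, which should contain an exact fit.

**Assumption 3 (Nondegenerate sampling).** *Every spurious $D$-critical point is excited, and $Z$ meets $\overline G$. The set $\Xi=\mathbb R^P\setminus\bigcup_B\Omega_B$ has zero $(P-1)$-dimensional Hausdorff measure.*

The last requirement says that no hypersurface of kinks is common to all batches. It is automatic if the losses are smooth or if the empty batch can be drawn.

**Convergence results.**

**Theorem 1 (INNA converges to the set of global minimizers).** *Under Assumptions 1–3 there are $\varepsilon_*,c_*>0$, depending only on the losses, $\rho$ and $\pi$, with the following property. Let $0<\alpha,\beta\le\varepsilon_*$, $c\ge c_*$ and $\gamma_k=c/\log k$. For every initial state and every sufficiently large $k_0$, the sequence (2) is bounded and, almost surely,*

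$$J(\theta_k)\to0,\qquad v_k\to0 .$$

The order $1/\log k$ cannot be lowered. The next statement extends the classical trapping property of attractors [4] to small multiples of the critical stepsize. It does not use Assumptions 1–3.

**Theorem 2 (Smaller steps are local).** *Let $\alpha>0$, $\beta\ge0$ and $\alpha\beta<1$. Let $\theta^\circ$ be a strict local minimizer of $J$ and an isolated $D$-critical point, and fix a neighborhood of $(\theta^\circ,0)$. There is $c_0>0$ such that, for nonincreasing stepsizes with $\sum\gamma_k=\infty$ and $\limsup\gamma_k\log k\le c_0$, the run started at $(\theta^\circ,0)$ stays forever in that neighborhood with probability tending to $1$ as $k_0\to\infty$.*

**Remarks.** (a) [Proof sketch]: Without damping, prescribing the batches steers a conservative mechanical system. Recurrence lets us accumulate small impulses until any velocity is available, and a fast particle crosses any barrier. Some sequence of batches therefore leads from each spurious critical point to the basin of $Z$. At time $k$ it has probability $k^{-O(1/c)}$, so it is eventually drawn. Conversely, fluctuations that recur infinitely often have action at most $c$, while leaving $Z$ takes infinite action. Full proofs are in Appendix A.

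(b) [Running time]: The threshold on $k_0$ depends on $\alpha,\beta,c$ and the initial state. The waiting times in the proof are exponential in $1/\gamma_k$. We claim no efficiency.

(c) [Need for a rank condition]: Identical neurons with equal velocities stay identical under (2), and a dead ReLU unit receives no gradient from the data. Some hypothesis must exclude such states. We do not claim Assumption 3 for general ReLU networks.

## 3 Deep networks and comparison with other optimizers

**Deep sigmoid networks.** Let $\sigma(t)=1/(1+e^{-t})$. For $x\in\mathbb R^M$ and any depth and widths, define

$$h^0=x,\quad z^\ell=W^\ell h^{\ell-1}+b^\ell,\quad h^\ell=\sigma(z^\ell)\ \ (1\le\ell\le L),\quad f(x,\theta)=W^{L+1}h^L\in\mathbb R .$$

All weights $\theta=(W^1,\dots,W^{L+1})\in\mathbb R^P$ are trained. The biases are fixed and nonzero, and any two biases of one layer have an irrational ratio. This holds almost surely if they are drawn once from a density.

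The labels come from an arbitrary teacher $f^*=f(\cdot,\theta^*)$, and $J_n=(f(x_n,\theta)-f^*(x_n))^2$. We use (3) with $R\ge|\theta^*|$ and $m=L+3$. We assume that $\mathbb B$ contains all batches of two consecutive sizes, as it does for the sampling of [7].

**Theorem 3 (INNA learns the teacher).** *If $N\ge2P$, Assumptions 1–3 hold for Lebesgue-almost every $(x_1,\dots,x_N)$. With the tuning of Theorem 1 and from any initial state, $f(\cdot,\theta_k)\to f^*$ almost surely, uniformly on compact subsets of $\mathbb R^M$.*

The student may have exactly the size of the teacher, and nothing is assumed about local minima. The proof is in Appendix B.

**Other architectures.** An arbitrarily small change of the sampling enforces the rank condition. Multiply the data loss of each batch by $1+\delta\sin(\theta_i+\varphi)$, where $0<\delta<1$ and $(i,\varphi)$ is uniform on $\{1,\dots,P\}\times\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. This is another finite sum with the same $J$.

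Suppose that a batch is smooth at $\theta$ and has data loss $F$ with $F(\theta)>0$. Then $F\sin\theta_i$ and $F\cos\theta_i$ belong to $\mathcal A_\theta$, and

$$\cos\theta_i\,\nabla(F\sin\theta_i)-\sin\theta_i\,\nabla(F\cos\theta_i)=Fe_i .$$

So $\theta$ is excited. With this modification and the penalty (3), Theorem 1 covers every sigmoid, tanh or softplus network with squared loss that can fit its data. The biases may be trained and $N$ is arbitrary.

**A nonsmooth model.** Let $f(x,\theta)=|\langle x,\theta\rangle+1|$ with $P\ge2$, labels $y_n=f(x_n,\theta^*)\ne0$, and the absolute or squared loss. Use (3) with $m=3$ and $R\ge|\theta^*|$, and uniform nonempty batches. Suppose that $N\ge4P$, that any $P$ inputs are linearly independent, and that no affine hyperplane contains $P+1$ of them.

If $\theta\ne\theta^*$, a sample with a kink or a zero residual satisfies one of

$$\langle x_n,\theta\rangle=-1,\qquad\langle x_n,\theta-\theta^*\rangle=0,\qquad\langle x_n,\theta+\theta^*\rangle=-2.$$

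At least $P+1$ samples satisfy none of these, and their gradients span $\mathbb R^P$. Hence every $\theta\ne\theta^*$ is excited, $Z=\{\theta^*\}$ and $\Xi\subset Z$. Near $\theta^*$ the residuals are $\pm\langle x_n,\theta-\theta^*\rangle$, which gives (S) or (Q). Theorem 1 applies.

**Comparison with SGD and the heavy ball.** Take $P=1$ and

$$J_1(\theta)=\big||2\theta+1|-1\big|,\qquad J_2(\theta)=\big||3\theta+1|-1\big|.\tag{4}$$

Use (3) with $m=3$ and $R=2$, draw batches uniformly among the four subsets of $\{1,2\}$, and select right derivatives. The only global minimizer is $0$.

**Proposition 4.** *Problem (4) satisfies Assumptions 1–3, so Theorem 1 applies to INNA. Let $(\gamma_k)$ be any nonincreasing vanishing sequence with $\sum\gamma_k=\infty$. Started at rest from $-2/3$, both SGD and the heavy ball method with any $\alpha>0$ fail to converge to $0$ with positive probability.*

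Neither inertia nor Hessian damping can therefore be removed from Theorem 1. The proposition concerns almost sure convergence, and it is proved in Appendix C.

## A Proofs of Theorems 1 and 2

### A.1 Steering the undamped system

An *itinerary* is a continuous curve $(\theta,v)$ made of finitely many closed arcs. On each arc, for some $B\in\mathbb B$, we have $\theta\in\Omega_B$, $\dot\theta=v$ and $\dot v=-\nabla J_B(\theta)$.

We use two classical theorems on a family of smooth vector fields whose Lie algebra spans every tangent space [14]. By Krener's theorem, the set reachable from a point by forward flows has nonempty interior. By the Chow–Rashevskii theorem, forward and backward flows join any two points of a connected manifold. Obtaining backward flows from recurrence is also a classical idea [6, 14]. Here the forces are discontinuous, and the rank condition holds only over $G$, which may be disconnected.

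**Proposition 5.** *Suppose that Assumption 2 holds and that $\Xi$ is as in Assumption 3. If $\theta^\circ\in G$, every point of $\overline G\times\mathbb R^P$ is a limit of endpoints of itineraries starting at $(\theta^\circ,0)$.*

*Proof. Step 1: brackets.* The arcs follow the Hamiltonian fields of $H_B=\frac12|v|^2+J_B$. Near a point $\theta$, consider the Lie algebra generated under the Poisson bracket by those $H_B$ with $\theta\in\Omega_B$. It contains the differences $J_B-J_{B'}$. For functions $F,F'$ of position,

$$\{F,H_B\}=\langle\nabla F,v\rangle,\qquad\{F',\langle\nabla F,v\rangle\}=F\star F'.$$

So it contains $F$ and $\langle\nabla F,v\rangle$ for all $F\in\mathcal A_\theta$. If $\nabla F_1(\theta),\dots,\nabla F_P(\theta)$ form a basis, the $2P$ functions $F_i$ and $\langle\nabla F_i,v\rangle$ have independent differentials. The bracket condition thus holds on $G\times\mathbb R^P$.

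By Krener's theorem and the density of $\Omega$, some nonempty open subset of $(G\cap\Omega)\times\mathbb R^P$ is reachable from $(\theta^\circ,0)$. Let $\mathcal R$ be the set reachable from that subset. It is open, and $\overline{\mathcal R}$ is forward invariant along itineraries.

The set $\overline{\mathcal R}$ is also forward invariant along any solution of

$$\ddot\theta=-\sum_B\chi_B(\theta)\nabla J_B(\theta),\qquad 0\le\chi_B\in C_c^\infty(\Omega_B),\tag{5}$$

on which $\sum_B\chi_B=1$. Indeed, cut time into short intervals $[t_j,t_{j+1}]$ and use batch $B$ during a fraction $\chi_B(\theta(t_j))$ of each. A batch is used only near the support of its $\chi_B$, where its field is Lipschitz. These itineraries converge to the solution by Grönwall's lemma.

*Step 2: backward invariance.* Let $q$ be a probability vector on $\mathbb B$ with positive entries. Put $H=\sum q_BH_B$, and let $\Phi$ be its flow on $\Omega\times\mathbb R^P$. By Step 1, $\overline{\mathcal R}$ is forward invariant under $\Phi$. We claim that $\Phi_{-t}(Y)\in\overline{\mathcal R}$ whenever $Y\in\overline{\mathcal R}$, $t>0$ and this backward arc exists. By continuity we may assume $Y\in\mathcal R$.

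Take a small ball $A\subset\mathcal R$ around $Y$. The backward arcs of duration $t$ from $\overline A$ project onto a compact set $\mathcal C\subset\Omega$. Assumption 2 makes $H$ coercive, so $\mathcal D=\{H\le1+\sup_AH\}$ is compact. Let $\mathcal Q$ be a closed ball containing the projection of $\mathcal D$ in its interior. Fix an integer $m>2\operatorname{vol}\mathcal D/\operatorname{vol}A$ and put $T=mt$.

Given $\epsilon>0$, choose an open set $O\supset\mathbb R^P\setminus\Omega$ of volume less than $\epsilon$ and disjoint from $\mathcal C$. Cover $\Xi\cap\mathcal Q$ by finitely many small open balls $b_i$ whose radii satisfy $\sum r_i^{P-1}<\epsilon$. Choose the functions in (5) so that

$$\sum_B\chi_B\le1,\qquad \sum_B\chi_B=1\ \text{ on }\mathcal Q\setminus\textstyle\bigcup b_i,\qquad\chi_B=q_B\ \text{ on }\mathcal Q\setminus O.$$

For instance, take $\chi_B=\zeta q_B+(1-\zeta)\tilde\chi_B$. Here $\zeta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $\mathcal Q\setminus O$, and $(\tilde\chi_B)$ is a partition of unity on $\mathcal Q\setminus\bigcup b_i$ subordinate to $(\Omega_B)$. The flow $\tilde\Phi$ of (5) is smooth and complete, and it preserves volume in phase space.

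We discard two sets of initial points in $A$. The constants below do not depend on $\epsilon$.

- Inside $\mathcal D$, the derivative of $H$ along $\tilde\Phi$ is bounded, and it vanishes when $\theta\notin O$. A trajectory that leaves $\mathcal D$ before time $T$ therefore spends time at least $1/C$ in $\mathcal D\cap\{\theta\in O\}$. By Fubini's theorem and volume preservation, such initial points have volume $O(\epsilon)$.
- A trajectory that stays in $\mathcal D$ on $[0,T]$ and meets $b_i$ spends time at least $r_i/C$ over the doubled ball. Such initial points have volume $O(r_i^P/r_i)$, which sums to $O(\epsilon)$.

For small $\epsilon$, the remaining set $A'$ has at least half the volume of $A$. The sets $\tilde\Phi_{jt}(A')$, $0\le j\le m$, lie in $\mathcal D$, so two of them intersect. Hence there are $Y',Y''\in A'$ and $s\in[t,T]$ with $Y''=\tilde\Phi_s(Y')$, and $\sum\chi_B=1$ along this trajectory. The two flows agree over $\mathcal C$, so

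$$\Phi_{-t}(Y'')=\tilde\Phi_{s-t}(Y')\in\overline{\mathcal R}.$$

Shrinking $A$ to $Y$ proves the claim.

*Step 3: all velocities.* The Hamiltonians of Step 2 span the same linear space as the $H_B$. Let $G_0$ be a connected component of $G\cap\Omega$. By the Chow–Rashevskii theorem, if $\overline{\mathcal R}$ meets $G_0\times\mathbb R^P$, it contains it. This happens for at least one component $G_0$.

*Step 4: crossing barriers.* Let $G_1$ be another component. Choose $\theta_0\in G_0$ and $\theta_1\in G_1$ so that the segment $[\theta_0,\theta_1]$ avoids $\Xi$. A small translation of any such segment achieves this, since $\Xi$ projects to a null set on each hyperplane, and is empty if $P=1$.

Cut the segment into finitely many closed pieces, each contained in some $\Omega_B$. Start from $(\theta_0,(\theta_1-\theta_0)/\tau)\in\overline{\mathcal R}$ and use these batches in order, for times proportional to the lengths of the pieces and summing to $\tau$. The position stays within $O(\tau^2)$ of uniform motion. For small $\tau$ this is an itinerary ending over $G_1$. By Step 3, $\overline{\mathcal R}$ contains $(G\cap\Omega)\times\mathbb R^P$, hence its closure. ∎

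### A.2 Limits of the iterates

In this subsection $\alpha>0$, $\beta\ge0$ and $0<\mu\le1$. We use two consequences of tameness.

- Along any Lipschitz curve, for almost every $t$, $\frac d{dt}J(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $g\in DJ(\theta(t))$ [7, 8].
- $J$ takes finitely many values on the $D$-critical set [5, 7].

A *rest state* is a pair $(\theta,0)$ with $\theta$ $D$-critical. A *controlled solution* is a Lipschitz curve $X=(\theta,v)$, with a measurable family $q(t)$ of probability vectors on $\mathbb B$, such that almost everywhere

$$\dot\theta=v-\beta g,\qquad\dot v=-\alpha v-\mu g,\qquad g\in\sum_Bq_B(t)DJ_B(\theta).$$

Its *action* is $\int|q(t)-\pi|^2dt$.

We interpolate a run affinely, giving step $k$ the duration $\gamma_k$ and the control $e_{B_k}$. The set of admissible pairs $(\dot X,q)$ is convex and compact, and it depends upper semicontinuously on $X$. The convergence theorem for differential inclusions [2, Section 1.4] thus gives the following.

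**Compactness.** *Consider controlled solutions, or pieces of runs whose stepsizes tend to zero, lying in a fixed compact set. A subsequence converges locally uniformly to a controlled solution, and the controls converge weakly in $L^2_{\rm loc}$.*

Let $E=J(\theta)+|v|^2/(2\mu)$ and $\Lambda(\theta)=\max\{|g|:g\in\partial J_n(\theta),\ n\le N\}$. Along a controlled solution write $g=\sum q_Bg_B$ with $g_B\in DJ_B(\theta)$, and set $\bar g=\sum\pi_Bg_B$ and $u=g-\bar g$. The penalty cancels in $u$, so $|u|\le C\Lambda(\theta)|q-\pi|$. The chain rule gives

$$\dot E=-\beta|\bar g|^2-\frac\alpha\mu|v|^2-\langle u,v+\beta\bar g\rangle.$$

By Young's inequality,

$$\dot E\le-\frac\beta2\operatorname{dist}(0,DJ(\theta))^2-\frac\alpha2|v|^2+C\Lambda(\theta)^2|q-\pi|^2.\tag{6}$$

**Lemma 6.** *Let the stepsizes be nonincreasing, with $\sum\gamma_k=\infty$ and $\limsup\gamma_k\log k\le c$. For almost every sequence of batches the following holds.*

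*Consider pieces of runs contained in a compact set $\mathcal V$, whose first indices tend to infinity. Suppose that their first points converge to a rest state and their last points to $Y$. Then there is a controlled solution in $\mathcal V$ on $(-\infty,0]$ with $X(0)=Y$ and action at most $c$, which accumulates at a rest state as $t\to-\infty$.*

*Proof.* We first bound the action, as in the Erdős–Rényi law [11]. Let $q^k$ be the control shifted to start at step $k$, and fix $h\in L^2([0,T];\mathbb R^{\mathbb B})$ of norm one. Then

$$\int_0^T\langle h,q^k-\pi\rangle=\sum_l\langle h_l,e_{B_l}-\pi\rangle,\qquad\sum_l|h_l|^2\le\gamma_k,$$

where $h_l$ is the integral of $h$ over step $l$. The $l$-th term has range at most $\sqrt2|h_l|$. By Hoeffding's inequality, the sum exceeds $s$ with probability at most $e^{-s^2/\gamma_k}$. This is summable in $k$ if $s^2>c$.

Apply the Borel–Cantelli lemma for integer $T$, rational $s>\sqrt c$ and a countable dense set of $h$. Almost surely, every weak limit $q$ of shifts tending to infinity satisfies $\int_0^T|q-\pi|^2\le c$ for all $T$.

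Now shift the pieces to end at time $0$ and use compactness. If their durations are bounded along a subsequence, the limit starts at a rest state. Extend it backward by that constant, with $q=\pi$.

Otherwise the limit is defined on $(-\infty,0]$, and (6) gives $\int|v|^2<\infty$. Its shifts toward $-\infty$ have a subsequential limit with $q=\pi$ and $v\equiv0$. This forces $g=0\in DJ(\theta)$, so that limit is a rest state. ∎

**Lemma 7.** *Let $\beta>0$, $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Suppose that the run surely stays in a compact set $\mathcal K$. Let $\mathcal U$ be an open set containing all rest states, and let $\delta>0$.*

*There is $T$ such that, for all large $k$ and conditionally on the past, with probability at least $1/2$ the run visits $\mathcal U\cap\{E<E(X_k)+\delta\}$ within time $T$ after step $k$.*

*Proof.* The function $\beta\operatorname{dist}(0,DJ)^2+\alpha|v|^2$ is lower semicontinuous, so it has a positive lower bound on $\mathcal K\setminus\mathcal U$. By (6), there is $T$ such that every solution in $\mathcal K$ with $q=\pi$ enters $\mathcal U$ before time $T-1$, with $E$ nonincreasing.

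By compactness, there is $\kappa>0$ such that the required visit occurs whenever $k$ is large and $\sup_{t\le T}|\int_0^t(q^k-\pi)|\le\kappa$. The probability of this event tends to $1$ by Kolmogorov's inequality. ∎

**Proof of Theorem 2.** Choose a small closed ball $\mathcal V$ around $X^\circ=(\theta^\circ,0)$, inside the given neighborhood and containing no other rest state. On its boundary, $E\ge E(X^\circ)+\delta$ for some $\delta>0$.

Drive the runs for all $k_0$ by one sequence of batches satisfying Lemma 6. Suppose that infinitely many of them leave $\mathcal V$. The lemma then gives a solution from $X^\circ$ to $\partial\mathcal V$ with action at most $c_0$. By (6), $\delta\le Cc_0$, which is false for small $c_0$. So almost surely only finitely many of the runs leave $\mathcal V$, and the exit probability tends to zero. ∎

### A.3 The effect of Hessian damping

**Lemma 8.** *Let Assumptions 1 and 2 hold, with $\alpha,\beta>0$ and $\alpha\beta<1$.*

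1. *For any initial state, if all stepsizes are small enough, the run surely stays in a compact set $\mathcal K$.*
2. *There is a locally Lipschitz function $V\ge0$, vanishing exactly on $Z\times\{0\}$, such that near this set every controlled solution satisfies*

$$\dot V\le C|q-\pi|^2V.\tag{7}$$

*Proof.* Put $w=\theta-\beta v/\mu$. In the variables $(\theta,w)$, both (2) and the controlled solutions move in the direction

$$\Big(\tfrac\mu\beta(\theta-w)-\beta g,\ \tfrac1\beta(\theta-w)\Big).$$

For $V_y=|\theta-y|^2+|w-y|^2$, the derivative in this direction satisfies

$$\tfrac12\dot V_y\le\tfrac1\beta|\theta-y|^2-\tfrac1{2\beta}|w-y|^2-\beta\langle g,\theta-y\rangle.\tag{8}$$

For $y=0$, Assumption 2 makes the right side at most $-1$ on $\{V_0\ge r\}$, for some $r$ larger than the initial value of $V_0$. The directions are bounded on $\{V_0\le2r\}$. This set is therefore invariant under sufficiently small steps, which proves part 1.

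Under (Q), part 2 follows from (6) with $V=E$. Under (S), take $V=\min_{y\in Z}V_y$. Near $y\in Z$, weak convexity and $J_B(y)=0$ give

$$\langle g,\theta-y\rangle\ge\sum_Bq_BJ_B(\theta)-C|\theta-y|^2.$$

By (8),

$$\tfrac12\dot V\le C|\theta-y|^2-\beta\sum_Bq_BJ_B(\theta).$$

Let $\pi_{\min}=\min_{B\in\mathbb B}\pi_B$. If $|q-\pi|\le\pi_{\min}/2$, the sum is at least $J(\theta)/2$, and sharpness gives $\dot V\le0$ near $y$. Otherwise $\dot V\le CV\le C'|q-\pi|^2V$. ∎

### A.4 Proof of Theorem 1

*Choice of constants.* Since there are finitely many $D$-critical values, there is $e_0>0$ such that $J\ge2e_0$ at every spurious $D$-critical point. These points therefore form a closed set $S$, which is bounded by Assumption 2.

The open set $\mathcal T=\{J+|v|^2<e_0\}$ meets $\overline G\times\mathbb R^P$. By Proposition 5, each point of $S\times\{0\}$ has an itinerary ending in $\mathcal T$.

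Near an arc with batch $B$, we have $DJ_B=\{\nabla J_B\}$, and (2) is the Euler scheme of a smooth system. That system tends to the undamped one as $(\alpha,\beta)\to0$. Hence, for small $\alpha,\beta$ and small steps, a run that starts near the initial point and draws the batches prescribed by the itinerary also ends in $\mathcal T$.

By compactness, finitely many such open neighborhoods $U_i$ cover $S\times\{0\}$. Choose $\varepsilon_*\le1/2$ valid for all of them. Let $T_*$ bound the durations of their itineraries, and put

$$c_*=1+4(T_*+1)\log(1/\pi_{\min}).$$

Fix $\alpha,\beta,c$ as in the theorem. Then $\mu\ge1/2$, so $E<e_0$ on $\mathcal T$. Take $k_0$ large enough for part 1 of Lemma 8.

*The run comes arbitrarily close to $Z\times\{0\}$.* Fix $\epsilon>0$. A trial started at a large index $k$ has three stages.

1. The run reaches $\mathcal T\cup\bigcup U_i$ within a bounded time. By Lemma 7, this has conditional probability at least $1/2$.
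2. If the run is not in $\mathcal T$, it draws the batches of the corresponding itinerary and reaches $\mathcal T$. This prescribes at most $(T_*+1)\log(2k)/c$ batches, so it has conditional probability at least $(2k)^{-1/4}$.
3. The run reaches $\{E<\epsilon\}$ within a bounded time. This has conditional probability at least $1/2$, by Lemma 7 with $\mathcal U=\{E<\epsilon\}\cup\{E>3e_0/2\}$ and $\delta=e_0/2$.

A trial takes $O(\log k)$ steps, so trials started at $k=j^2$ are disjoint for large $j$. Their conditional success probabilities are at least $\frac14(2j^2)^{-1/4}$, which is not summable. By Lévy's conditional Borel–Cantelli lemma, infinitely many trials succeed. Letting $\epsilon$ tend to zero along a sequence gives $\liminf E(X_k)=0$ almost surely. Since $E$ and $V$ have the same zeros, $\liminf V(X_k)=0$.

*The run stops leaving.* Work on the event of Lemma 6 and suppose that $\limsup V(X_k)>\epsilon>0$. Decrease $\epsilon$ so that (7) holds on $\mathcal V=\mathcal K\cap\{V\le\epsilon\}$ and every rest state in $\mathcal V$ has $V=0$.

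There are arbitrarily late pieces of the run in $\mathcal V$ whose first points converge to a point of $Z\times\{0\}$ and whose last points converge to some $Y$ with $V(Y)=\epsilon$. Take the solution given by Lemma 6. By (7) and Grönwall's lemma,

$$\epsilon=V(X(0))\le e^{Cc}\liminf_{t\to-\infty}V(X(t))=0,$$

a contradiction. Thus $V(X_k)\to0$, which gives $J(\theta_k)\to0$ and $v_k\to0$. ∎

## B Proof of Theorem 3

Call $\theta$ *full* if every row of $W^1$ and every entry of $W^2,\dots,W^{L+1}$ is nonzero. We first show that full parameters are infinitesimally identifiable, by adapting Fefferman's analysis of complex poles [12].

**Lemma 9.** *If $\theta$ is full and the directional derivative $\partial_\eta f(\cdot,\theta)$ vanishes identically, then $\eta=0$.*

*Proof.* Fix $\xi$ such that $W^1\xi$ has no zero entry, and restrict the network to $x=t\xi$. The poles of $\sigma$ form the set $\Pi=i\pi(2\mathbb Z+1)$. Put

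$$D_1=\mathbb C,\qquad D_{\ell+1}=\{t\in D_\ell:z^\ell_k(t)\notin\Pi\text{ for all }k\}.$$

By induction, $D_\ell$ is open, contains $\mathbb R$ and has countable complement, so it is connected. Both $z^\ell$ and $\partial_\eta z^\ell$ are holomorphic on it.

Call $t\in D_\ell$ a *private pole* of unit $(\ell,k)$ if $k$ is the only index with $z^\ell_k(t)\in\Pi$. If every unit of layer $\ell$ has a private pole, then $1,h^\ell_1,h^\ell_2,\dots$ are linearly independent.

All poles of the first layer are private. Indeed, $z^1_{k'}=\lambda z^1_k+b^1_{k'}-\lambda b^1_k$ for a real $\lambda$. A common pole would make $\lambda$ rational and $b^1_{k'}=\lambda b^1_k$, contrary to the assumption on the biases.

Suppose that every unit of layer $\ell-1$ has private poles, and let $t_0$ be one for unit $j$. We claim that private poles of each unit $(\ell,k)$ accumulate at $t_0$. The function $z^\ell_k$ has a pole at $t_0$, so for large $m$ there are $t_m\to t_0$ with $z^\ell_k(t_m)=i\pi(2m+1)$.

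For $k'\ne k$, put $\lambda=W^\ell_{k'j}/W^\ell_{kj}$ and $u=z^\ell_{k'}-\lambda z^\ell_k$. Then $u$ is holomorphic at $t_0$. Unit $k'$ shares the pole $t_m$ exactly when

$$\lambda(2m+1)+u(t_m)/(i\pi)\in2\mathbb Z+1.$$

- If $\lambda$ is irrational, such $m$ have density zero by equidistribution, since $u(t_m)$ converges.
- If $\lambda$ is rational, there are finitely many such $m$. Otherwise the corresponding values $u(t_m)$ lie in a closed discrete subset of $i\mathbb R$ and are eventually constant. Then $u$ is constant, and it is real on $\mathbb R$, so $u\equiv0$. Linear independence in layer $\ell-1$ gives $b^\ell_{k'}=\lambda b^\ell_k$, a contradiction.

This proves the claim.

Now suppose that, with all $a'_k\neq0$,

$$\sum_k\big(a_kh^\ell_k+a'_k\,h^\ell_k(1-h^\ell_k)\,\partial_\eta z^\ell_k\big)\equiv0.\tag{9}$$

Comparing orders of poles shows that $\partial_\eta z^\ell_k$ vanishes at every private pole of $(\ell,k)$. If $\ell\ge2$, these zeros accumulate at $t_0$, where $\partial_\eta z^\ell_k$ is meromorphic. If $\ell=1$, the function is linear and has a nonzero root. In both cases $\partial_\eta z^\ell_k\equiv0$, and then all $a_k$ vanish.

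The identity $\partial_\eta f\equiv0$ has the form (9), with $\ell=L$, $a=\eta^{L+1}$ and $a'=W^{L+1}$. For $\ell\ge2$, each resulting identity $\partial_\eta z^\ell_k\equiv0$ has the same form one layer down. Hence $\eta^{L+1},\dots,\eta^2$ and $\eta^1\xi$ all vanish. The admissible $\xi$ are dense, so $\eta^1=0$. ∎

**Lemma 10.** *Let $x\ne0$ and let $\theta(s)$ solve $\dot\theta=\nabla_\theta f(x,\theta)$ from any initial point. Then $\theta(s)$ is full for all small $s>0$.*

*Proof.* Each output weight moves at speed at most $1$. Hence $\int_0^s|\dot\theta|^2=f(x,\theta(s))-f(x,\theta(0))\le C(1+s)$, and the solution is global. It is analytic in $s$, so it suffices to show that it is full for large $s$.

Let $\delta^\ell_k=\partial f/\partial z^\ell_k$, with $\delta^{L+1}=1$. Then

$$\dot W^{\ell+1}_{kj}=\delta^{\ell+1}_kh^\ell_j,\qquad\delta^\ell_j=h^\ell_j(1-h^\ell_j)\sum_kW^{\ell+1}_{kj}\delta^{\ell+1}_k.$$

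We show by downward induction that each $\delta^\ell_j$ is eventually positive and has infinite integral. Assume this for layer $\ell+1$. Then $W^{\ell+1}_{kj}$ eventually increases, and from that time the negative part of $\delta^\ell_j$ satisfies

$$(\delta^\ell_j)_-\le\sum_k(W^{\ell+1}_{kj})_-\,\dot W^{\ell+1}_{kj}.$$

The right side is integrable.

It follows that $z^\ell_j$ is bounded below. For $\ell\ge2$, its incoming weights are bounded below and its inputs lie in $(0,1)$. For $\ell=1$, we have $\dot z^1_j=\delta^1_j|x|^2$. Thus $h^\ell_j$ is bounded away from zero, every $W^{\ell+1}_{kj}$ tends to $+\infty$, and $\delta^\ell_j$ is eventually positive.

If $\delta^\ell_j$ were integrable, $z^\ell_j$ would be bounded. Then $\delta^\ell_j\ge\delta^{\ell+1}_k$ for large $s$, a contradiction. This completes the induction. It also shows that all weights above the first layer, and all $z^1_j$, tend to $+\infty$. ∎

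**Generic data.** We use the dimension count of [18]. Consider a tame family of analytic functions on $\mathbb R^M$, none identically zero, with a parameter set of dimension less than $N$. The tuples $(x_1,\dots,x_N)$ on which some member vanishes form a set of dimension at most $N-1+N(M-1)<NM$. This set is null.

Apply this to the nonzero members of the two families

$$f(\cdot,\theta)-f^*,\qquad(f(\cdot,\theta)-f^*)\,\partial_\eta f(\cdot,\theta)\quad(|\eta|=1).$$

They have at most $2P-1$ parameters. So for almost every data set all inputs are nonzero, and any function of either family that vanishes at every $x_n$ vanishes identically.

**Every parameter with a nonzero residual is excited.** Each $J_n$ is a difference of two batch losses, so it belongs to $\mathcal A_\theta$. Suppose that $J_n(\theta)>0$.

First let $\theta$ be full, and let a unit vector $\eta$ be orthogonal to every $\nabla J_m(\theta)$. By genericity, $(f-f^*)\partial_\eta f\equiv0$. By analyticity, $\partial_\eta f\equiv0$, which contradicts Lemma 9. So the sample gradients span $\mathbb R^P$.

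Now let $\theta$ be arbitrary, and let $\eta$ be orthogonal to $\nabla F(\theta)$ for all $F\in\mathcal A_\theta$. Let $\Psi_s$ be the flow of $\nabla J_n$. The function $s\mapsto\partial_\eta(J_m\circ\Psi_s)(\theta)$ is analytic, and its derivatives at $0$ are

$$\partial_\eta\big(J_n\star(\cdots\star(J_n\star J_m))\big)(\theta)=0.$$

Hence $D\Psi_s(\theta)\eta$ is orthogonal to every $\nabla J_m(\Psi_s\theta)$ for small $s$. Near $\theta$, this trajectory is a reparametrization of the one in Lemma 10 with $x=x_n$. So for some small $s$ of suitable sign, $\Psi_s\theta$ is full and has $J_n>0$. The first case gives $D\Psi_s(\theta)\eta=0$, so $\eta=0$.

**Conclusion.** We have $\theta^*\in Z$, and (Q) holds. Assumption 2 follows from $|\nabla J_n|\le C(1+|\theta|)^{L+1}$. The losses are smooth, so $\Xi$ is empty.

If all residuals vanish and $\rho>0$, then $\nabla J=\nabla\rho\ne0$. Every spurious critical point therefore has a nonzero residual, and is excited. Such parameters are dense by analyticity, so $Z\subset\overline G$.

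Theorem 1 shows that the run is bounded and that its accumulation points fit the data. By genericity, each of them represents $f^*$. This gives locally uniform convergence of the predictors. ∎

## C Proof of Proposition 4

Near $0$ we have $J_1=2|\theta|$ and $J_2=3|\theta|$, so (S) holds. The penalty gives Assumption 2. The nonzero kinks of the two losses are disjoint, and all slopes are nonzero. Comparing a smooth singleton batch with the empty batch shows that every $\theta\ne0$ is excited. The empty batch also gives $\Xi=\emptyset$.

For $\theta<-1/2$ we have $J_1=2|\theta+1|$ and $J_2=3|\theta+2/3|$. So $-2/3$ is a strict local minimizer and an isolated $D$-critical point. With positive probability, either method draws only empty batches, and stays at rest, until any prescribed index.

**SGD.** Once $\gamma_k\le1/100$, each step has length at most $1/20$. No batch moves the iterate to the left on $[-1.1,-1)$ or to the right on $(-2/3,-0.6]$. The interval $[-1.1,-0.6]$ is therefore invariant.

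**Heavy ball.** If (1) holds, Theorem 2 gives the result. Otherwise there are $c>0$ and $k_i\to\infty$ such that $\gamma_k\ge c/\log k_i$ for all $k\le k_i$. We show that convergence to $0$ then has probability zero.

Let $\mathcal E=2|\theta|+v^2/2$ and $s=\operatorname{sign}\theta$, with $s=1$ at $0$. Fix a small $\epsilon>0$. While $\mathcal E\le2\epsilon$, prescribe the batch $\{2\}$ if $sv<0$ and $\{1\}$ otherwise. Then $g=Fs$, with $F=3$ or $F=2$ respectively. For $\epsilon$ small, $\alpha|v|\le1/2$, and one step gives

$$\Delta\mathcal E\ge\gamma(sv)_--\gamma\alpha v^2+\gamma^2,\tag{10}$$

$$\Delta(\theta v)=\gamma(v^2-\alpha\theta v-F|\theta|)-\gamma^2v(\alpha v+Fs).\tag{11}$$

Put $K=10^4$. At late indices, (10) shows that $\mathcal E$ gains at least $\gamma^2/2$ per step while $\mathcal E<K\gamma^2$. The steps are nonincreasing, so $\mathcal E\ge K\gamma^2$ after at most $2K$ steps.

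We claim that from a value $\mathcal E=e\in[K\gamma^2,\epsilon]$, the energy exceeds $2e$ within time $101\sqrt e$. Otherwise, consider a period of length between $100\sqrt e$ and $101\sqrt e$ during which $\mathcal E\le2e$. There $|\theta|\le e$ and $|v|\le2\sqrt e$.

For small $\epsilon$, the total friction term in (10) is at most $e/2$. Hence $\mathcal E\ge e/2$ throughout, and $F|\theta|\ge e/2-v^2/2$. Then (11) gives

$$\Delta(\theta v)\le\gamma\big(\tfrac32v^2-\tfrac14e\big).$$

Summing yields $\sum\gamma v^2\ge14e^{3/2}$, so $\sum\gamma|v|\ge7e$. By convexity of $|\cdot|$, $\sum\gamma sv\le e$. Thus $\sum\gamma(sv)_-\ge3e$, and (10) makes the final energy exceed $2e$. This contradiction proves the claim.

Summing over the doublings, the prescribed batches reach $\mathcal E\ge\epsilon$ within $2K$ steps plus a time $350\sqrt\epsilon$. Between the indices $k_i/2$ and $k_i$, this takes at most

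$$m_i=2K+\lceil350\sqrt\epsilon\,\log k_i/c\rceil$$

steps. Each attempt succeeds with conditional probability at least $4^{-m_i}$. For $\epsilon$ small and $i$ large, this is at least $k_i^{-1/2}$. The window contains at least a constant multiple of $k_i/\log k_i$ disjoint attempts, so one succeeds with probability tending to $1$.

Therefore $\limsup\mathcal E(X_k)\ge\epsilon$ almost surely. Finally, $\theta_k\to0$ would force $v_k\to0$. Indeed, $g_k$ and $v_k$ would be bounded, so $v$ would vary at a bounded rate, while its integral $\theta$ converges. Hence $\theta_k\to0$ has probability zero. ∎
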